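# The Limits of Myopic Posterior Sampling for Submodular Design of Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Kandasamy et al. (2018) state that, for submodular goals, $n$ steps of Myopic Posterior Sampling (MPS) earn a $1-\gamma$ fraction of what a policy that knows the system earns in $\gamma n$ steps, up to an error governed by the information gain. We determine how far this guarantee can be taken with $K$ actions. As stated it is false: if progress is unobserved, the best factor has order $1/K$. If each experiment returns a noisy reading of its gain, the right factor is $1-e^{-1/\gamma}$, and no policy improves on it, even with two actions. The minimax error is then $\Theta(\sqrt{K/n})$, with no dependence on the information gain. MPS attains the optimal factor, but its worst-case error is $(K/n)^{1/3}$, up to $(\log K)^{1/3}$. Finally, if the reward depends only on how often each action is used and gains are read exactly, the optimal factor is $1-e^{-1/\gamma}+\Theta(1/\sqrt K)$.

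## 1 Introduction

Many experimental campaigns are run only once. Consider a chemist who has a few synthesis protocols and wants a library of compounds covering as many targets as possible. Each synthesis makes later ones less useful, in ways she does not know beforehand. She must learn which protocols pay off while spending the budget on which she will be judged.

Kandasamy et al. [1] model such design of experiments (DOE) problems through a penalty that depends on an unknown parameter and on the ordered data. Their algorithm, MPS, acts greedily for a posterior sample. For submodular rewards they state a guarantee of the form
$$\mathbb E[\text{reward of MPS after }n\text{ steps}]\ \ge\ (1-\gamma)\,\mathrm{OPT}-B\sqrt{K\Psi_n/(2n)}.\tag{1}$$
Here OPT is the optimal reward of $\gamma n$ experiments chosen with knowledge of the parameter, $\Psi_n$ is the maximum information gain, and $B$ is a structural constant. They note that the factor is weaker than the classical $1-1/e$, and that learning without restarts is a harder task. We ask which losses in (1) are necessary. Our contributions are:

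1. We show that (1) fails without feedback about progress. With noisy feedback, we find the optimal factor and the optimal order of the error for every $K\ge2$.
2. We show that MPS attains the optimal factor for every prior, however large $\Psi_n$ is, but that its error rate is polynomially worse than optimal.
3. For rewards that depend only on action counts, we find the exact order, $1/\sqrt K$, by which a learner on a single trajectory can beat the greedy factor.

**Related work:** Greedy guarantees for known submodular objectives are classical [2, 3, 4]. Most learning results allow repeated episodes [4, 5, 6]. The closest positive result is by Chen et al. [7], who obtain the factor $1-1/e$ from noisy marginal gains, under a kernel smoothness assumption and with an error that depends on the information gain. We need neither smoothness nor a bound on the information gain.

The usual oracle lower bounds use a large ground set and a limited number of queries [8, 9]. Ours come from the irrevocability of experiments. One of our examples adapts the product function behind the bound $1-(1-1/K)^K$ for welfare with $K$ players [9, 10]. That bound exceeds $1-1/e$ by order $1/K$, whereas the surplus here has order $1/\sqrt K$. The algorithm achieving it uses the decreasing thresholds of Badanidiyuru and Vondrák [11]. Our contribution there is to show that a random order turns the discretisation loss into a gain.

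Our analysis of MPS uses the confidence-bound decomposition and the information ratio of Russo and Van Roy [12, 13]. It also uses the observation from rotting bandits that old averages are optimistic [14]. Cube-root rates are known for tracking a changing best arm [15, 16, 17], and we borrow the block construction of Besbes et al. [15]. Those lower bounds apply to all policies, against a moving benchmark. Here a square-root rate is achievable, and the cube root is a defect of MPS. Liu et al. [18] observed earlier that posterior sampling can waste effort on information that soon expires.

## 2 Set up and Method

There are $K\ge 2$ actions and a parameter $\theta_\star$ drawn from a known prior. Action $x$ yields an outcome $Y\sim\mathbb P(\cdot\mid x,\theta_\star)$, conditionally independent of the past. The first $t$ action-outcome pairs form the sequence $D_t$. The goal is specified by a penalty $\lambda(\theta,D)\in[0,1]$, or by the reward $\mu=1-\lambda$. Writing $\uplus$ for concatenation, the *gain* of $x$ is
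$$g(\theta,D,x)=\mathbb E_{Y\sim \mathbb P(\cdot\mid x,\theta)}\big[\mu(\theta,D\uplus(x,Y))\big]-\mu(\theta,D).$$

**Notation:** The learner has $n$ steps. The benchmark has $m=\gamma n\in\mathbb N$ steps, where $0<\gamma\le1$. Let $\mathrm{OPT}(\theta)$ be the largest expected reward of an adaptive $m$-step policy that knows $\theta$. Put
$$\mathrm{OPT}=\mathbb E\,\mathrm{OPT}(\theta_\star),\qquad \mu_n=\mu(\theta_\star,D_n),\qquad \beta=1/\gamma,\qquad \alpha=1-(1-1/m)^n .$$
Then $\alpha\ge1-e^{-\beta}>1-\gamma$, and $\alpha\to1-e^{-\beta}$ as $n\to\infty$. The positive constants $c,C,n_0$ depend only on $\gamma$.

**Gain signals:** Let $u_t(x)=\frac m2\, g(\theta_\star,D_{t-1},x)$. A *gain signal* is an extra observation $Z_t\in[0,1]$ whose mean, given $\theta_\star$, the past and the action $X_t$, is $u_t(X_t)$. Its law is part of the model. One example is the rescaled realised increase in reward, when this increase is visible and lies in $[0,2/m]$.

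Posteriors condition on all observations, including any signals. We write $\Psi_n$ for the supremum, over policies, of the mutual information between $\theta_\star$ and the history of length $n$.

### Three policies

*MPS* draws $\theta$ from the posterior and plays $\arg\max_x g(\theta,D_{t-1},x)$, breaking ties by smallest index. The *myopic oracle* does the same with $\theta_\star$.

The *weighted bandit policy* runs a minimax adversarial bandit algorithm (Lemma 6) on the rewards $(1-1/m)^{n-t}Z_t$.

The third policy is for rewards whose increments are observed exactly.

> **Algorithm 1 (random-order thresholds).** Set $\eta=1/(100\beta\sqrt K)$. In round $k=1,2,\dots$, draw a fresh uniformly random ordering of the actions. Take each action in turn and repeat it until a play raises the reward by less than $e^{-\eta k}$. Stop after $n$ plays in total.

The last two policies do not use the prior.

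## 3 Examples

We describe the three problems behind our lower bounds. In each, the outcome $Y$ is constant, so a data sequence is a list of actions $x_1,\dots,x_{|D|}$. We write $N_x$ for the number of plays of $x$. In the first two problems the signal is Bernoulli and $\varepsilon>0$ is small.

### 3.1 A hidden protocol

**Problem:** Let $\theta=(J,w)$, where $J$ is a uniform action in $\{1,\dots,K\}$. The word $w\in\{1,2\}^L$ is independent and uniform, with $L=\lceil2\log_2n\rceil$. Put $h(J)=1$ and $h(x)=1-\varepsilon$ for $x\neq J$.

The *trigger time* $T$ is the first $t>L$ such that $(x_{t-L},\dots,x_{t-1})=w$ and $x_t\ne J$, with $T=\infty$ if there is none. Define
$$\lambda(\theta,D)=\prod_{t\le\min(T,|D|)}\Big(1-\frac{h(x_t)}m\Big)\cdot\Big(1-\sum_{T<t\le|D|}\frac{h(x_t)}m\Big)^+ .$$
After the trigger, gains stop decaying until the penalty is exhausted. An informed policy exploits this, but a learner almost never finds $w$.

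### 3.2 Moving decoys

**Problem:** There is a safe action $0$ and decoys $1,\dots,K-1$, where $K\geq3$. Fix an integer $W\ge1$ and put $\ell=\lceil n/W\rceil$. The parameter is a list $(J_0,\dots,J_W)$ of independent uniform decoys. Define
$$\phi_i(t)=\min\Big\{1,\big(2-2\,|\min(t/\ell,W)-i|\big)^+\Big\},\qquad h_t(x)=1-\varepsilon+\frac{17\varepsilon}{16}\max_{i:J_i=x}\phi_i(t),$$
where an empty maximum is $0$. The penalty is
$$\lambda(\theta,D)=\Big(1-\frac{N_0}m\Big)^+\prod_{t:\,x_t\ne0}\Big(1-\frac{h_t(x_t)}m\Big).$$
Playing the safe action $m$ times earns reward $1$ for every $\theta$. However, at every time and for every $\theta$, some decoy has $h_t=1+\varepsilon/16$. MPS therefore keeps chasing decoys that it cannot identify in time.

### 3.3 Exhaustible sources

**Problem:** Let $\theta$ be a uniform action, let $\delta=\lceil m/\sqrt K\rceil/m$, and define
$$\lambda(\theta,D)=\Big(1-\frac{N_\theta}m\Big)^+\prod_{x\ne\theta}\Big(1-\min\Big\{\frac{N_x}m,\delta\Big\}\Big).$$
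The reward is a coverage function. Even with exact observations, testing whether an action is $\theta$ takes more than $\delta m$ plays.

## 4 Theoretical Analysis

We begin with the structural assumption.

**Condition 1 (Submodularity).** For every $\theta$:

- (a) $g(\theta,D,x)\ge0$.
- (b) $g(\theta,D,x)\ge g(\theta,D',x)$ whenever $D$ is a prefix of $D'$.
- (c) $\mathbb E\,\mu(\theta,D\uplus H)\ge\mathbb E\,\mu(\theta,H)$ whenever $H$ is collected by a policy that ignores $D$.

Parts (a) and (b) are the monotonicity and adaptive submodularity of [1]. The inequality displayed there has the opposite sign to (b); we follow its verbal description and its use in the proofs. A property like (c) is used implicitly in [1] to compare the greedy and optimal policies, and it is standard for functions of sequences [4].

The bound (1) also assumes any one of three further conditions. One is *more data is better*: if $D$ is a prefix of $D'$, then running the myopic oracle for a given number of steps leaves no larger expected penalty from $D'$ than from $D$. These assumptions do not suffice.

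**Proposition 1.** *There is a problem satisfying Condition 1 and "more data is better", with $\Psi_n=0$ and $\mathrm{OPT}=\gamma$, on which every policy has $\mathbb E\mu_n=1/K$.*

*Proof.* Let $\theta$ be a uniform action, let outcomes be constant, and give no signals. Take $\mu=\min\{1,N_\theta/n\}$. Condition 1 is immediate. The myopic oracle plays $\theta$ until the reward is $1$, so more data is better. A learner's actions are independent of $\theta_\star$, and hence $\mathbb EN_{\theta_\star}=n/K$. ∎

For $K=5$ and $\gamma=1/2$, this contradicts (1). The gains are constant over the whole horizon, so the sign convention in (b) plays no role there. The example also contradicts the cumulative regret theorem of [1]. The proof of that theorem applies Pinsker's inequality to a function of the outcome which also depends on $\theta_\star$.

Uniform sampling attains the factor $1-e^{-\beta/K}$ (Appendix B.1). Without signals, the best factor therefore has order $1/K$. This motivates the following condition.

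**Condition 2 (Feedback).** All gains are at most $2/m$, and every experiment returns a gain signal.

Replacing $2$ by another constant only rescales the error terms in our guarantees. Our first theorem describes what is possible for an arbitrary policy.

**Theorem 2.** *Let $2\le K\le n$.*

*(i) Under Conditions 1 and 2, the weighted bandit policy satisfies*
$$\mathbb E\mu_n\ge\alpha\,\mathrm{OPT}-C\sqrt{K/n}.$$

*(ii) For $n\ge n_0$, there is a problem satisfying Conditions 1 and 2 and "more data is better", with $\Psi_n\le4\log n$ and $\mathrm{OPT}\ge1-C(\log n)/n$, on which every policy satisfies*
$$\mathbb E\mu_n\le\alpha\,\mathrm{OPT}-c\sqrt{K/n}.$$

With feedback, then, the factor $1-\gamma$ can be raised to $1-e^{-1/\gamma}$ and no further. At equal budgets this is an increase from $0$ to $1-1/e$. The barrier holds with two actions, logarithmic information gain and unlimited computation.

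We next show that MPS reaches this factor, but more slowly.

**Theorem 3.** *Let $2\le K\le n$.*

*(i) Under Conditions 1 and 2, for every prior, MPS satisfies*
$$\mathbb E\mu_n\ge\alpha\,\mathrm{OPT}-14\beta\min\left\{\sqrt{\frac{K\Psi_n}n},\ \Big(\frac{K\log K}n\Big)^{1/3}\right\}.$$

*(ii) Let $K\ge3$ and $n\ge n_0$, and let $W$ be an integer with $1\le W\le(n/K)^{1/3}$. There is a problem satisfying Conditions 1 and 2 and "more data is better", with $\mathrm{OPT}=1$ and $\Psi_n\le(W+1)\log K$, on which MPS satisfies*
$$\mathbb E\mu_n\le\alpha-c\sqrt{KW/n}.$$

Varying $W$ shows that both terms of the minimum are necessary for MPS, up to powers of $\log K$. The largest $W$ gives an error of order $(K/n)^{1/3}$. In view of Theorem 2(i), the dependence on $\Psi_n$ is a cost of posterior sampling that another policy avoids.

These two lower bounds use the order of the data, as the framework of [1] permits. We finally ask what changes when order is irrelevant. A *count reward* has the form $\mu=F_\theta(N_1,\dots,N_K)$, where $F_\theta:\mathbb N^K\to[0,1]$ is nondecreasing, $F_\theta(0)=0$, and every increment $F_\theta(N+e_x)-F_\theta(N)$ is nonincreasing in $N$. Such rewards satisfy Condition 1.

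**Theorem 4.** *Consider count rewards whose increments are observed exactly, and let $n\ge2$.*

*(i) For every prior, Algorithm 1 satisfies*
$$\mathbb E\mu_n\ge\Big(1-e^{-\beta-1/(1000\sqrt K)}\Big)\mathrm{OPT}-\frac{CK^{3/2}\log n}n .$$

*(ii) In the problem of Section 3.3, $\mathrm{OPT}=1$. As $n\to\infty$ with $K$ fixed, uniformly over policies,*
$$\mathbb E\mu_n\le1-e^{-\beta}\Big(1-\frac{2\beta}{\sqrt K}\Big)+o(1).$$

*Hence the best asymptotic factor is $1-e^{-1/\gamma}+\Theta(1/\sqrt K)$.*

MPS obtains none of this surplus, even with two actions and a known parameter. For $\lambda=(1-\frac1{m-1})^{N_1}(1-N_2/m)^+$ it always plays action 1. Its reward tends to $1-e^{-\beta}$, while $\mathrm{OPT}=1$.

## 5 Conclusion

Submodular design on a single trajectory needs feedback about progress. Given noisy feedback, the greedy factor is both attainable and optimal, and MPS attains it at a suboptimal rate. For count rewards with exact feedback, the factor can be improved by order $1/\sqrt K$ and no more.

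Three questions remain open. The two parts of Theorem 3 differ by a power of $\log K$. We do not know whether the cube-root lower bound persists for count rewards. We also have not determined the constant in Theorem 4.

## References

[1] K. Kandasamy, W. Neiswanger, R. Zhang, A. Krishnamurthy, J. Schneider, B. Póczos. Myopic Bayesian design of experiments via posterior sampling and probabilistic programming. arXiv:1805.09964, 2018. A later version appeared at ICML 2019; we quote the arXiv text.

[2] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.

[3] D. Golovin, A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

[4] M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. NIPS, 2008.

[5] V. Gabillon, B. Kveton, Z. Wen, B. Eriksson, S. Muthukrishnan. Adaptive submodular maximization in bandit setting. NIPS, 2013.

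[6] A. Tajdini, L. Jain, K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. arXiv:2310.18465, 2023.

[7] L. Chen, A. Krause, A. Karbasi. Interactive submodular bandit. NIPS, 2017.

[8] G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

[9] V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC, 2008.

[10] M. Feldman, J. Naor, R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.

[11] A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. SODA, 2014.

[12] D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.

[13] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

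[14] N. Levine, K. Crammer, S. Mannor. Rotting bandits. NIPS, 2017.

[15] O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NIPS, 2014.

[16] J. Seznec, P. Ménard, A. Lazaric, M. Valko. A single algorithm for both restless and rested rotting bandits. AISTATS, 2020.

[17] S. Min, D. Russo. An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452, 2023.

[18] Y. Liu, B. Van Roy, K. Xu. Nonstationary bandit learning via predictive sampling. AISTATS, 2023.

[19] J.-Y. Audibert, S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.

[20] S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 2012.

[21] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

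## A Some Ancillary Material

We use two published results.

**Lemma 5** ([13], Proposition 3). *Consider one round of a Bayesian $K$-armed bandit with rewards in $[0,1]$. Let $X^\star$ be the arm with the largest mean given the parameter. Let $X$ be an independent draw from the law of $X^\star$, and let $Z$ be its reward. Then the squared expected regret of $X$ is at most $\frac K2 I(X^\star;(X,Z))$.*

**Lemma 6** ([19]; [20], Chapter 5). *There are an absolute constant $C_0$ and a $K$-armed bandit algorithm such that, against any adaptive, possibly randomised, adversary choosing $r_t\in[0,1]^K$,*
$$\max_x\ \mathbb E\sum_{t=1}^n\big(r_t(x)-r_t(X_t)\big)\le C_0\sqrt{Kn}.$$

We also use Hoeffding's lemma, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

## B Proofs

### B.1 Notation and Set up

The first lemma says that it suffices to compete with a distribution over actions that does not change with time.

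**Lemma 7.** *Under Condition 1, for each $\theta$ there is a distribution $q_\theta$ on actions such that, for every $D$,*
$$\mathrm{OPT}(\theta)\le\mu(\theta,D)+m\sum_xq_\theta(x)\,g(\theta,D,x).$$

*Proof.* Let $mq_\theta(x)$ be the expected number of plays of $x$ by the optimal $m$-step policy. Run that policy afresh after $D$. By (c), the expected final reward is at least $\mathrm{OPT}(\theta)$. By (b), each play of $x$ adds at most $g(\theta,D,x)$ in conditional expectation. ∎

For any policy, define
$$\Delta_t=\mathrm{OPT}-\mathbb E\mu(\theta_\star,D_t),\qquad d_t=\mathbb E\Big[\sum_xq_{\theta_\star}(x)u_t(x)-u_t(X_t)\Big].$$
Lemma 7 gives $\Delta_t\le(1-1/m)\Delta_{t-1}+2d_t/m$. Since $\Delta_0\le\mathrm{OPT}$,
$$\mathbb E\mu_n\ge\alpha\,\mathrm{OPT}-\frac2m\sum_{t=1}^n(1-1/m)^{n-t}d_t.\tag{2}$$
For uniform sampling, Lemma 7 and (a) give $\Delta_t\le(1-\frac1{Km})\Delta_{t-1}$. This yields the factor $1-e^{-\beta/K}$ quoted in Section 4.

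For the lower bounds, a *table* is an array $h_t(x)\in[1/2,3/2]$. Its *product model* has penalty $\lambda_t=\prod_{s\le t}(1-h_s(X_s)/m)$ and Bernoulli signals of mean $h_t(X_t)\lambda_{t-1}/2$. For a fixed policy, $P_h$ denotes the law of the history in this model.

**Lemma 8.** *Let $m\ge17$ and $\varepsilon\le1/2$.*

*(i) Suppose $h$ and $h'$ differ by at most $2\varepsilon$ entrywise. Let $G$ count the $t\le n$ with $h_t(X_t)\ne h'_t(X_t)$. Then $\mathrm{KL}(P_h\|P_{h'})\le C\varepsilon^2\,\mathbb E_hG$.*

*(ii) Suppose a random table has entries within $\varepsilon$ of $1$, and $\mathbb Eh_t(X_t)\le1-\varepsilon/16$ for all $t\le n$. Then $\mathbb E[1-\lambda_n]\le\alpha-e^{-2\beta}\varepsilon/32$.*

*Proof.* (i) Since $1-z\ge e^{-2z}$ on $[0,1/2]$, all signal means up to time $n$ lie in $[e^{-3\beta}/4,3/4]$. Along a fixed action sequence, the two penalties differ by at most $2\varepsilon G/m$. The signal means at time $t$ therefore differ by at most
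$$\varepsilon\,\mathbf 1\{h_t(X_t)\ne h'_t(X_t)\}+\frac{3\varepsilon G}{2m}.$$
As $G\le n$, the squares of these differences sum to at most $(2+\frac92\beta^2)\varepsilon^2G$. The chain rule and the Bernoulli bound give the claim.

(ii) Put $z_t=(1-h_t(X_t))/(m-1)$, so that $\lambda_n=(1-\alpha)\prod_t(1+z_t)$ and $|z_t|\le\varepsilon/(m-1)\le1/32$. Using $\log(1+z)\ge z-z^2$,
$$\mathbb E\sum_t\log(1+z_t)\ge\frac{n\varepsilon}{m-1}\Big(\frac1{16}-\frac1{32}\Big)\ge\frac\varepsilon{32}.$$
Jensen's inequality gives $\mathbb E\lambda_n\ge(1-\alpha)(1+\varepsilon/32)$. Finally, $1-\alpha\ge e^{-2\beta}$. ∎

### B.2 Proof of Theorem 2

**Part (i).** Condition on $\theta_\star$. At time $t$, let the adversary draw a potential outcome and signal $Z_t(x)$ for every $x$, and set $r_t(x)=(1-1/m)^{n-t}Z_t(x)$. Average the bound of Lemma 6 over $x\sim q_{\theta_\star}$ and then over $\theta_\star$. This bounds the sum in (2) by $C_0\sqrt{Kn}$.

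**Part (ii).** Use the problem of Section 3.1 with $\varepsilon=c_1\sqrt{K/n}$, where $c_1\le1/16$ depends only on $\gamma$.

*The conditions.* Up to and including the trigger step, the gain of $x$ is $\lambda h(x)/m$, where $\lambda$ is the current penalty. Afterwards it is $\min\{\lambda,\lambda_Th(x)/m\}$, where $\lambda_T$ is the penalty at time $T$. These gains lie in $[0,1/m]$ and never increase. This gives (a), (b) and Condition 2.

Prepending data adds terms that lower the penalty. It can also move the trigger earlier relative to the original sequence, but not later. Moving a step from the product into the linear factor cannot raise the penalty, because $(1-a-b)^+\le(1-a)(1-b)^+$ for $a\in[0,1]$ and $b\ge0$. This proves (c).

Now let $D$ be a prefix of $D'$, so that $\lambda(\theta,D')\le\lambda(\theta,D)$.

- If $D$ has not triggered, the myopic oracle started from $D$ always plays $J$ and never triggers. Each step multiplies its penalty by exactly $1-1/m$. From $D'$, each step multiplies the penalty by at most $1-1/m$.
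- If $D$ has triggered, both runs subtract $\lambda_T/m$ per step until they reach zero.

So more data is better.

The entropy of $\theta_\star$ gives $\Psi_n\le\log K+L\log2\le4\log n$. Playing $w$, then an action other than $J$, and then $J$ repeatedly shows that $\mathrm{OPT}\ge1-(L+1)/m$.

*The bound.* Fix a policy. Couple its run with its run in the product model for $h$, so that they agree through time $T$. In the product model the actions are independent of $w$. The word thus appears within $n$ steps with probability at most $n2^{-L}\le1/n$, and the two expected rewards differ by at most $1/n$.

In the product model we use the change of measure of [21]. Take the reference table $h^0\equiv1-\varepsilon$, under which the actions are independent of $J$. By Lemma 8(i), the average over $J$ of $\mathrm{KL}(P_{h^0}\|P_h)$ is at most $C\varepsilon^2n/K=Cc_1^2$. For small $c_1$, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/8$. Hence
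$$\mathbb P(X_t\ne J)\ge1-\tfrac1K-\tfrac18\ge\tfrac38,\qquad\text{so}\qquad \mathbb Eh(X_t)\le1-\tfrac38\varepsilon .$$
Lemma 8(ii) now gives
$$\mathbb E\mu_n\le\alpha\,\mathrm{OPT}+\frac{L+1}m+\frac1n-\frac{e^{-2\beta}\varepsilon}{32}.$$
Since $\varepsilon\ge c_1/\sqrt n$, the last term dominates the two before it for $n\ge n_0$. ∎

### B.3 Proof of Theorem 3

**Part (i).** Let $X_t^\star$ be the myopic oracle's action at the data $D_{t-1}$ collected by MPS. Put $\delta_t=\mathbb E[u_t(X_t^\star)-u_t(X_t)]$. Then $\delta_t\ge\max\{d_t,0\}$, so by (2) the error is at most $\frac2m\sum_t\delta_t$. Given the history, $X_t$ is independent of $\theta_\star$ and has the same law $p_t$ as $X_t^\star$.

*The bound involving $\Psi_n$.* Apply Lemma 5 to the signals, conditionally on the history. Given the history, $X_t^\star$ is a function of $\theta_\star$. So the information term is at most the conditional information between $\theta_\star$ and $(X_t,Y_t,Z_t)$. The chain rule and Cauchy-Schwarz give $\sum_t\delta_t\le\sqrt{nK\Psi_n/2}$.

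*The bound without $\Psi_n$.* Divide the plays of each action into consecutive batches of size $s$. For the last batch of $x$ completed before time $t$, let $\bar u_t(x)$ be the average conditional mean of its signals and let $\bar Z_t(x)$ be their average. Set both to $1$ if there is no such batch. Put $\xi_t=\bar u_t-\bar Z_t$.

By (b), $u_t(x)\le\bar u_t(x)$. Since $\bar Z_t$ is determined by the history, $\mathbb E\bar Z_t(X^\star_t)=\mathbb E\bar Z_t(X_t)$. Therefore
$$\delta_t\le\mathbb E[\bar u_t(X_t)-u_t(X_t)]+\mathbb E|\xi_t(X_t)|+\mathbb E\,\xi_t(X_t^\star).\tag{3}$$

Consider the first term. Fix an action whose completed batches have mean values $a_1,\dots,a_j$, and put $a_0=1$. These batches contribute $s\sum_{i\le j}(a_{i-1}-a_i)=s(1-a_j)$. The incomplete batch contributes at most $sa_j$. So the first term of (3) sums over $t$ to at most $Ks$.

For the other terms, condition on $\theta_\star$ and on the past at the moment a batch begins. The centred signals of that batch form a martingale with at most $s$ increments, each with range of length $1$. Put $\kappa=\sqrt{8s\log K}\ge2$. The variance bound and Hoeffding's lemma show that the batch's error $\xi$ satisfies
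$$\mathbb E[|\xi|;\text{completed}]\le\frac1{2\sqrt s},\qquad\mathbb E[e^{\kappa\xi};\text{completed}]\le e^{\kappa^2/(8s)}=K .$$
At most $n/s+K$ batches begin. Each completed batch supplies $\xi_t(X_t)$ for at most $s$ values of $t$, and at most $Ks$ plays have no earlier completed batch. Hence
$$\sum_t\mathbb E|\xi_t(X_t)|\le\frac{n+Ks}{2\sqrt s},\qquad\sum_t\mathbb Ee^{\kappa\xi_t(X_t)}\le K(n+2Ks).\tag{4}$$

Next apply $z\le e^z-1$ with $z=\kappa\xi_t(X_t^\star)+\log(p_t(X_t^\star)/K)$. This gives
$$\kappa\xi_t(X_t^\star)\le\log\frac K{p_t(X_t^\star)}-1+\frac1K\sum_xp_t(x)e^{\kappa\xi_t(x)} .$$
The first term on the right has expectation at most $2\log K$. The sum has expectation $\mathbb Ee^{\kappa\xi_t(X_t)}$, because $X_t$ is conditionally independent of $\theta_\star$. By (4),
$$\sum_t\mathbb E\,\xi_t(X_t^\star)\le\frac{2n\log K+2Ks}\kappa\le n\sqrt{\frac{\log K}{2s}}+Ks .$$

Adding the three bounds gives $\sum_t\delta_t\le2.5Ks+1.31\,n\sqrt{(\log K)/s}$. Choose $s=\lceil(n^2K^{-2}\log K)^{1/3}\rceil$. Since $2\le K\le n$, the result is at most $7n^{2/3}(K\log K)^{1/3}$, which proves (i).

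**Part (ii).** Use the problem of Section 3.2 with $\varepsilon=c_1\sqrt{(K-1)/\ell}$, where $c_1\le1/16$ depends only on $\gamma$. Then
$$\varepsilon W\le c_1\sqrt{KW^3/n}\le\tfrac1{16},\qquad\varepsilon\ge\tfrac{c_1}2\sqrt{KW/n}.$$
We have $\mathrm{OPT}=1$, and the entropy of $\theta_\star$ gives $\Psi_n\le(W+1)\log K$.

*The conditions.* Each entry of the table changes by at most $4\varepsilon/\ell$ per step, and is constant from time $W\ell$ on. Thus
$$\max_x|h_{t+1}(x)-h_t(x)|\le\frac1{4m},\qquad\sum_t\max_x|h_{t+1}(x)-h_t(x)|\le\frac14 .\tag{5}$$

The gain of action $0$ is $\mathbf 1\{N_0<m\}/m$ times the product over decoy plays, so it never increases. The gain of a decoy $x$ is $\lambda h_t(x)/m$. Every play multiplies $\lambda$ by at most $1-\frac1{2m}$, while (5) shows that $h_t(x)$ grows by a factor of at most $1+\frac1{2m}$. So this gain never increases either. All gains lie in $[0,2/m]$. This gives (a), (b) and Condition 2.

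Prepending one action contributes a factor of at most $e^{-1/(2m)}$. It also shifts all time indices by one, and
$$\frac{1-h_{t+1}(x)/m}{1-h_t(x)/m}\le\exp\Big(\frac{2|h_{t+1}(x)-h_t(x)|}m\Big).$$
By (5), the shift multiplies the penalty by at most $e^{1/(2m)}$. Prepending one action at a time proves (c).

While $N_0<m$, a step of the myopic oracle multiplies the penalty by
$$\min\Big\{1-\frac{1+\varepsilon/16}m,\ 1-\frac1{m-N_0}\Big\}.$$
It either plays decoys forever or plays action $0$ until the penalty vanishes. Its successive factors thus depend only on the initial $N_0$, and are nonincreasing in it. An extension of $D$ has no smaller $N_0$ and no larger penalty, so more data is better.

*The bound.* While $N_0=0$, every $\theta$ has a decoy whose gain is $1+\varepsilon/16$ times that of action $0$. By induction, MPS never plays action $0$. Every signal sequence along decoy plays has positive probability under every $\theta$. So MPS defines a policy in every product model on the decoys.

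Fix $t\le n$ and let $i=\min\{\lfloor t/\ell\rfloor,W-1\}$. Only $\phi_i$ and $\phi_{i+1}$ can be nonzero at $t$. Condition on all coordinates of $\theta_\star$ except $J_i$ and $J_{i+1}$. Let $h^0$ be the table obtained by deleting the indices $i$ and $i+1$ from the maximum defining $h$.

Within the horizon, $h$ and $h^0$ can differ only in a fixed set of at most $3\ell$ times, and only at the actions $J_i$ and $J_{i+1}$. Under $h^0$ the history is independent of this pair. By Lemma 8(i), the average of $\mathrm{KL}(P_{h^0}\|P_h)$ over the pair is at most
$$C\varepsilon^2\cdot\frac{6\ell}{K-1}=6Cc_1^2 .$$
For small $c_1$, the average total variation distance is at most $1/8$. Hence
$$\mathbb P\big(X_t\notin\{J_i,J_{i+1}\}\big)\ge\Big(1-\frac1{K-1}\Big)^2-\frac18\ge\frac18 .$$
On this event $h_t(X_t)=1-\varepsilon$. Therefore
$$\mathbb Eh_t(X_t)\le\tfrac18(1-\varepsilon)+\tfrac78\big(1+\tfrac\varepsilon{16}\big)\le1-\tfrac\varepsilon{16}.$$
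Lemma 8(ii) completes the proof. ∎

### B.4 Proof of Theorem 4

**Part (i).** Fix $F=F_\theta$. Let $y$ be an optimal count vector with $\sum_xy_x=m$, and let $v=F(y)$. We may assume $v\ge1/m$, since otherwise the error term covers the claim. Define
$$\nu=e^\eta-1,\qquad\tau_k=\frac mv\,e^{-\eta k}\quad(k\in\mathbb Z).$$
Since $\eta\le0.01$, we have $\nu^2\le1.02\eta^2$.

For the analysis, let the algorithm run forever. Every round is finite because $F\le1$. Let $N^k$ be the count vector after round $k$, with $N^0=0$, and put
$$R_k=1-\frac{F(N^k)}v,\qquad z^k=(y-N^k)^+,\qquad M_k=\frac1m\sum_xz^k_x .$$
Thus $R_k$ is the relative residual, and $M_k$ is the fraction of the optimum not yet played.

For each $x$, consider the $z^k_x$ increments obtained by playing $x$ alone, repeatedly, from $N^k$. Let $mb_k$ be the total number of these increments, over all $x$, that are at least $e^{-\eta(k+1)}$. Then $0\le b_k\le M_k\le1$.

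The next lemma is the main point of the proof. The quantity $b_k$ measures the loss from using a threshold, and it also forces overlap with the optimum.

**Lemma 9.** *For $k\ge0$,*
$$R_k\le\tau_{k+1}(M_k+\nu b_k)\le\tau_k,\qquad\mathbb E[M_k-M_{k+1}]\ge\mathbb Eb_k/K.$$

*Proof.* By monotonicity and diminishing increments,
$$v-F(N^k)\le\sum_x\big[F(N^k+z^k_xe_x)-F(N^k)\big].$$
All $mM_k$ increments on the right are at most $e^{-\eta k}$. For $k\geq1$ this holds because each action fell below that threshold in round $k$, and for $k=0$ because $F\le1$. All but $mb_k$ of them are below $e^{-\eta(k+1)}$. This gives the first claim.

If $x$ comes first in round $k+1$, the algorithm collects every increment of $x$ counted in $mb_k$. Each of them lowers $M$ by $1/m$. Every action comes first with probability $1/K$, which gives the second claim. ∎

Let $\rho=1-\mu_n/v$ and $\Lambda=\log(1/\rho)$, with $\Lambda=\infty$ if $\rho\le0$. Define three deterministic indices:

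- $k_0$ is the first $k$ with $\tau_{k+1}<1$. It is nonnegative because $\tau_0\ge1$.
- $k_1$ is the first $k$ with $\tau_{k+1}<e^{-0.75\beta}$.
- $k_2$ is the first $k$ with $\tau_k\le e^{-1.1\beta}$.

Put
$$\omega=1-M_{k_1},\qquad A=\nu^2\sum_{k_0\le k<k_1}b_k,\qquad\zeta=\frac{Kk_2}m .$$
Since $\tau_0\le m^2$, we have $\zeta\le CK^{3/2}(\log n)/n$. We may assume $\zeta\le0.05$, since otherwise the claim is trivial for large $C$. Counting terms and applying Lemma 9,
$$0\le A\le\nu^2\Big(\frac{0.75\beta}\eta+1\Big)\le0.01,\qquad\mathbb EA\le\nu^2K\,\mathbb E\omega\le\frac{\mathbb E\omega}{1200}.\tag{6}$$

**Lemma 10.** *On every run, $\ \Lambda\ge\beta-\zeta+\eta\beta/10+\omega/300-A$.*

*Proof.* The right side is at most $1.1\beta$, so assume $\Lambda<1.1\beta$. Then $R_{k_2}\le\tau_{k_2}<\rho$, so the first $n$ plays lie within the first $k_2$ rounds.

*Step 1: counting plays.* Each round has exactly $K$ plays below its threshold. Every other play in round $k$ lowers the relative residual by at least $\tau_k/m$. Set $R_k=1$ for $k<0$, and note that $1/\tau_{k+1}-1/\tau_k=\nu/\tau_k$. Summation by parts gives
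$$\beta-\zeta\le\sum_{k\ge1}\frac{(R_{k-1}-\rho)^+-(R_k-\rho)^+}{\tau_k}=\sum_{k\in\mathbb Z}\frac\nu{\tau_k}(R_k-\rho)^+=:S .$$

*Step 2: a baseline.* Let $\tau^+(r)$ be the smallest $\tau_j$ that is at least $r$, and define
$$S_0=\sum_{k\in\mathbb Z}\frac\nu{\tau_k}\big(\min\{1,\tau_{k+1}\}-\rho\big)^+=\int_\rho^1\frac{dr}{\tau^+(r)}\le\Lambda .$$
The interval $[\rho,1]$ contains at least $\Lambda/\eta-2$ complete cells $[\tau_{j+1},\tau_j]$. On each, the integral of $1/r-1/\tau^+(r)$ equals $\eta-1+e^{-\eta}\ge0.49\eta^2$. Thus
$$S_0\le\Lambda-0.49\eta\Lambda+\eta^2.\tag{7}$$
Also, $R_k\le\min\{1,\tau_k\}$ gives $S\le(1+\nu)S_0$. Hence $\Lambda\ge(\beta-\zeta)/(1+\nu)\ge0.9\beta$.

*Step 3: comparison with the baseline.* For $k<k_0$, the $k$-th term of $S$ is at most that of $S_0$. For $k\ge k_0$, Lemma 9 gives
$$(R_k-\rho)^+\le M_k(\tau_{k+1}-\rho)^++\nu b_k\tau_{k+1}\mathbf 1\{\tau_k>\rho\}.$$
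Since $b_k\le1$, and $1-M_k\ge\omega$ for $k\ge k_1$, it follows that
$$S\le S_0+A+\nu^2\,\#\{k\ge k_1:\tau_k>\rho\}-\omega\sum_{k\ge k_1}\frac\nu{\tau_k}(\tau_{k+1}-\rho)^+ .\tag{8}$$

The count in (8) is at most $(\Lambda-0.75\beta)/\eta+2$.

In the last sum, at least $0.05\beta/\eta-1\ge0.04/\eta$ indices satisfy $e^{-0.8\beta}\le\tau_{k+1}<e^{-0.75\beta}$. Since $\rho\le e^{-0.9\beta}$, each contributes at least $(1-e^{-\eta})(1-e^{-0.1})\ge0.094\eta$. So the sum is at least $1/300$.

Substituting these bounds and (7) into (8),
$$\beta-\zeta\le\Lambda+A-\frac\omega{300}+\eta\,(0.53\Lambda-0.765\beta+3.04\eta).$$
As $\Lambda<1.1\beta$ and $\eta\le0.01\beta$, the last term is at most $-\eta\beta/10$. ∎

Since $A,\omega\in[0,1]$,
$$e^{A-\omega/300}\le e^A+e^{-\omega/300}-1\le1+2A-\frac\omega{600}.$$
By (6), the right side has expectation at most $1$. Lemma 10 therefore gives
$$\mathbb E\rho\le e^{-\beta-\eta\beta/10+\zeta}\le e^{-\beta-1/(1000\sqrt K)}+2\zeta .$$
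Using $\mu_n=v(1-\rho)$ and averaging over $\theta$ proves (i).

**Part (ii).** Each factor of the penalty in Section 3.3 is nonnegative, nonincreasing and convex in its own count. Hence $\mu$ is a count reward. Playing $\theta$ for $m$ steps gives $\mathrm{OPT}=1$. We may assume $\sqrt K>2\beta$, since otherwise the bound is trivial. Then $\delta<1/2$ for large $n$.

Run any policy on the reference penalty in which every action is capped at $\delta$. This run is independent of $\theta_\star$. At most $\beta/\delta$ actions are played more than $\delta m$ times in it. So with probability at least $1-\beta/(\delta K)$, the action $\theta_\star$ is not among them. On that event, the true run with the same internal randomness coincides with the reference run.

By concavity, $\log(1-z)\ge(z/\delta)\log(1-\delta)$ for $z\in[0,\delta]$. The final reference penalty is therefore at least
$$(1-\delta)^{\beta/\delta}\ge e^{-\beta(1+\delta)}\ge e^{-\beta}(1-\beta\delta).$$
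Since $\delta\to1/\sqrt K$,
$$\mathbb E[1-\mu_n]\ge e^{-\beta}\Big(1-\frac\beta{\sqrt K}\Big)^2-o(1)\ge e^{-\beta}\Big(1-\frac{2\beta}{\sqrt K}\Big)-o(1).\qquad∎$$
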